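\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Inherent Exploration in Policy Mirror Descent}
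\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lan proved that stochastic policy mirror descent (SPMD) with truncated on-policy Monte Carlo (TOMC) evaluation reaches an $\epsilon$-optimal policy with high probability from $\tilde{\cO}(\mathcal{H}_{\cD}/\epsilon^2)$ samples, using one trajectory per iteration and no explicit exploration. Their proof rests on a purpose-built extension of the Azuma--Hoeffding inequality, for increments whose drift is small only while their partial sums are small. We prove the theorem without any such extension, for the same algorithm, assumptions, divergences, parameters and constants. Once the sampling noise is separated from the bias, the classical inequality applies, whether or not the method has explored. A deterministic induction of a few lines then gives exploration and convergence together. We also recover their theorems on value-based estimation and on multi-trajectory TOMC, and show that the truncation threshold need not depend on the target accuracy.
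\end{abstract}

\section{Introduction}\label{sec_intro}

Let $(\cS,\cA,\cP,c,\gamma)$ be a Markov decision process with finite state and action spaces $\cS$ and $\cA$, where $|\cA|\ge2$, transition kernel $\cP$, costs $c(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Under a stationary policy $\pi$, a trajectory evolves by $A_i\sim\pi(\cdot|S_i)$ and $S_{i+1}\sim\cP(\cdot|S_i,A_i)$. The Q-function and the value function of $\pi$ are
\begin{align}\label{def_q}
Q^\pi(s,a)\coloneqq\sum_{i=0}^\infty\gamma^i\,\EE\big[c(S_i,A_i)\,\big|\,S_0=s,A_0=a\big],
\qquad V^\pi(s)\coloneqq\inner{Q^\pi(s,\cdot)}{\pi(\cdot|s)}.
\end{align}
Some deterministic policy $\pi^*$ minimizes $V^\pi(s)$ at all states at once \cite{puterman}. It therefore minimizes $f(\pi)\coloneqq\EE_{s\sim\vartheta}V^\pi(s)$ for every distribution $\vartheta$ on $\cS$.

Stochastic policy mirror descent (SPMD, \cite{lan}) minimizes $f$ by taking mirror steps along estimates of $Q^\pi$. If the estimates come from following the current policy, then rarely played actions are poorly evaluated. Li and Lan \cite{lilan} showed that this can be overcome without forcing exploration. Their truncated on-policy Monte Carlo (TOMC) operator assigns the worst possible Q-value to each action whose probability is below a threshold. Their main result \cite[Theorem 5.2]{lilan} is a high-probability sample complexity of $\tilde{\cO}(\mathcal{H}_{\cD}/\epsilon^2)$ for SPMD with single-trajectory TOMC, where $\mathcal{H}_{\cD}$ depends on the Bregman divergence.

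The difficulty is a circular dependence. Evaluation is reliable while the optimal actions retain enough probability, and they retain it while evaluation is reliable. We know of two earlier approaches to this circularity.

The first approach makes every single evaluation accurate with high probability, and argues by induction on the iterations. It was used by Hu, Ji and Telgarsky \cite{hjt} for an actor-critic method, and in \cite[Theorem 5.1]{lilan} for TOMC with many trajectories. Accuracy at every iteration is expensive, and the resulting complexities are $\tilde{\cO}(1/\epsilon^{16})$ and $\tilde{\cO}(1/\epsilon^4)$, respectively.

The second approach controls only the accumulated error, and attains the rate $1/\epsilon^2$. For this, \cite[Lemma 5.4]{lilan} develops a concentration inequality for sequences whose drift is small as long as all partial sums stay under a moving barrier. Its proof builds an auxiliary process with masked increments, derives a tail bound for it, and compares the two processes path by path. A further lemma \cite[Lemma 5.5]{lilan} fits SPMD into this setting. Ju and Lan \cite{julan} have since obtained parameter-free and last-iterate guarantees, and they refer to that lemma for their high-probability bound on the divergence to an optimal policy. We are not aware of another proof of the single-trajectory theorem.

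\vspace{0.05in}
{\bf Contributions.} This manuscript reaches the conclusion of the second approach by an induction that involves no probability.

First, we prove \cite[Theorem 5.2]{lilan} in full (Theorem \ref{thm_ll}). The circularity affects only the bias of TOMC, so the centered noise can be bounded in advance by the classical Azuma--Hoeffding inequality. This removes the generalized inequality, the auxiliary process, the barrier and the pathwise comparison. A single inequality, \eqref{key}, then bounds both the optimality gap and the divergence to $\pi^*$. Keeping track of the sign of the Monte Carlo bias also shortens the analysis of the evaluation step. No result of \cite{lilan} is assumed.

Second, the same lemmas yield the other two theorems of \cite{lilan}, on value-based estimation (Theorem \ref{thm_vbe}) and on multi-trajectory TOMC (Remark \ref{rem_multi}). The proof of the main theorem does not use Section \ref{sec_vbe}.

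Third, the argument permits a threshold that is independent of the number of iterations. For the Kullback--Leibler (KL) divergence, this removes a factor growing like $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$ from $\mathcal{H}_{\cD}$ (Proposition \ref{prop_div}).

The individual ingredients are not new. The estimators, Condition \ref{cond}, the blocking argument for hitting times, and the observation that truncating an action not played by $\pi^*$ is harmless are due to \cite{lilan}. Retaining the final divergence in the mirror descent bound to sustain exploration appears in \cite{hjt,lilan}. Martingale concentration is a standard tool for stochastic mirror descent \cite{njls}. Bellman contraction was used in place of the performance difference lemma \cite{kl} for policy mirror descent in \cite{jpr}.

\subsection{Notation and Terminology}
We write $M\coloneqq1/(1-\gamma)$, so that $0\le Q^\pi\le M$ and $1+\gamma M=M$. Fix a deterministic optimal policy $\pi^*$. Its action at $s$ is $a_s^*$, its value function is $V^*$, and its transition matrix is $P^*(s,s')\coloneqq\cP(s'|s,a_s^*)$. A policy is \emph{interior} if all its probabilities are positive. A strictly convex function $w$ on the simplex $\Delta_{\cA}$ defines the Bregman divergence
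\[
D^\pi_{\pi'}(s)\coloneqq w(\pi(\cdot|s))-w(\pi'(\cdot|s))-\inner{\nabla w(\pi'(\cdot|s))}{\pi(\cdot|s)-\pi'(\cdot|s)}\ge0 .
\]
The KL divergence corresponds to $w(x)=\sum_a x_a\log x_a$. The notation $\tilde{\cO}$ hides logarithmic factors. Statements of \cite{lilan} are quoted from its arXiv version.

\section{Stochastic Policy Mirror Descent}\label{sec_spmd}

SPMD starts from an interior policy $\pi_0$ and uses a stepsize $\eta>0$. At iteration $t$ it forms an estimate $\hat Q_t$ of $Q^{\pi_t}$ and sets
\begin{align}\label{update}
\pi_{t+1}(\cdot|s)=\operatorname*{argmin}_{p(\cdot|s)\in\Delta_{\cA}}\ \eta\inner{\hat Q_t(s,\cdot)}{p(\cdot|s)}+D^p_{\pi_t}(s),\qquad s\in\cS.
\end{align}
Let $\cF_t$ be the history before iteration $t$, which determines $\pi_t$, and let $\EE_t\coloneqq\EE[\,\cdot\,|\cF_t]$. We follow four functions of the state:
\begin{align*}
g_t(s)&\coloneqq\inner{Q^{\pi_t}(s,\cdot)}{\pi_t(\cdot|s)-\pi^*(\cdot|s)}, & D_t(s)&\coloneqq D^{\pi^*}_{\pi_t}(s),\\
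\hat g_t(s)&\coloneqq\inner{\hat Q_t(s,\cdot)}{\pi_t(\cdot|s)-\pi^*(\cdot|s)}, & G_j(s)&\coloneqq\textstyle\sum_{t<j}\big(V^{\pi_t}(s)-V^*(s)\big).
\end{align*}
Both $D_t$ and $G_j$ are nonnegative. If $\hat\pi_k$ minimizes $f$ among $\pi_0,\dots,\pi_{k-1}$, then for every $\vartheta$,
\begin{align}\label{best}
f(\hat\pi_k)-f(\pi^*)\le\frac1k\sum_{t<k}\big(f(\pi_t)-f(\pi^*)\big)\le\frac{\norm{G_k}_\infty}{k}.
\end{align}
The accumulated gap $G_j$ satisfies a Bellman equation, which is the one-step form of the performance difference lemma.

\begin{lemma}\label{lem_bellman}
For every $j\ge0$, we have $G_j=\sum_{t<j}g_t+\gamma P^*G_j$.
\end{lemma}

\begin{proof}
By \eqref{def_q}, $V^{\pi_t}(s)=g_t(s)+Q^{\pi_t}(s,a_s^*)=g_t(s)+c(s,a_s^*)+\gamma(P^*V^{\pi_t})(s)$. Subtract $V^*(s)=c(s,a_s^*)+\gamma(P^*V^*)(s)$ and sum over $t<j$.
\end{proof}

{\bf Separating the noise from the bias.}
Lemma \ref{lem_bellman} calls for a bound on $\sum_t g_t$, while mirror descent bounds $\sum_t\hat g_t$. The analysis in \cite{lilan} applies concentration to weighted averages of the whole error $g_t-\hat g_t$, whose conditional mean can be large once $a_s^*$ is truncated. We instead write
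\begin{align}\label{split}
g_t-\hat g_t=\underbrace{g_t-\EE_t\hat g_t}_{\text{bias}}+\underbrace{\EE_t\hat g_t-\hat g_t}_{\text{noise}}.
\end{align}
The noise is a martingale difference however poor the policy is. The bias is determined by the history, and for TOMC it can be bounded by inspecting the single number $\pi_t(a_s^*|s)$.

\section{On-policy Monte Carlo}\label{sec_omc}

We work under the mixing assumption of \cite{lilan}, which concerns states only.

\begin{assumption}\label{ass}
There are $C>0$, $\rho\in(0,1)$ and $\unu>0$ such that the state chain of every policy $\pi$ generated by SPMD has a stationary distribution $\nu^\pi$ with $\min_s\nu^\pi(s)\ge\unu$ and
\[
\textstyle\sum_{s}\big|\PP(S_i=s\,|\,S_0=s_0)-\nu^\pi(s)\big|\le C\rho^{i+1},\qquad i\ge0,\ s_0\in\cS.
\]
\end{assumption}

Follow such a policy $\pi$ for $n$ steps from an arbitrary initial pair, which may depend on earlier iterations. Let $\sigma=\sigma(s,a)$ be the first time $i<n$ with $(S_i,A_i)=(s,a)$, and let $\sigma=n$ if there is none. The on-policy Monte Carlo (OMC) estimate is
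\begin{align}\label{omc}
\hat Q_{\mathrm{OMC}}(s,a)\coloneqq\textstyle\sum_{i=\sigma}^{n-1}\gamma^{i-\sigma}c(S_i,A_i)\in[0,M],
\end{align}
where an empty sum is zero. To state its bias, define
\[
\tmix\coloneqq\max\Big\{1,\Big\lceil\log_\rho\frac{\unu}{2C}\Big\rceil\Big\},\qquad
\beta_n(p)\coloneqq2(n+1)M\max\Big\{\gamma,\,1-\frac{\unu p}{2\tmix}\Big\}^n,\quad p\in(0,1].
\]

\begin{lemma}\label{lem_omc}
Under Assumption \ref{ass}, if $\pi(a|s)\ge p$, then
\[
0\le Q^\pi(s,a)-\EE\hat Q_{\mathrm{OMC}}(s,a)\le M\,\EE\gamma^{n-\sigma}\le\beta_n(p).
\]
\end{lemma}

\begin{proof}
Given $\sigma=i$, the Markov property shows that the mean of \eqref{omc} is the sum of the first $n-i$ terms of the series \eqref{def_q}. The remaining terms add up to a number in $[0,M\gamma^{n-i}]$. This gives the first two inequalities.

Given the trajectory through $(S_i,A_i)$, Assumption \ref{ass} applied from $S_{i+1}$ shows that $S_{i+\tmix}=s$ with probability at least $\unu-C\rho^{\tmix}\ge\unu/2$. The pair $(s,a)$ is thus visited at that time with probability at least $q\coloneqq\unu p/2\le1/2$. The event $\sigma=i$ requires a miss at every positive multiple of $\tmix$ below $i$. Hence, by Bernoulli's inequality,
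\[
\PP(\sigma=i)\le(1-q)^{i/\tmix-1}\le2(1-q/\tmix)^i .
\]
Each of the $n+1$ terms $\gamma^{n-i}\PP(\sigma=i)$ of $\EE\gamma^{n-\sigma}$ is therefore at most $2\max\{\gamma,1-q/\tmix\}^n$.
\end{proof}

Put $H_p\coloneqq M+2\tmix/(\unu p)$. Since $\beta_n(p)\le2(n+1)Me^{-n/H_p}\le4MH_p\,e^{-n/(2H_p)}$, we have
\begin{align}\label{length}
\beta_n(p)\le\varepsilon\qquad\text{whenever}\qquad n\ge2H_p\log(4MH_p/\varepsilon).
\end{align}

\section{SPMD with Value-based Estimation}\label{sec_vbe}

We first recover the bound in expectation of \cite[Theorem 4.1]{lilan}. In this section, the initial action of each trajectory is also drawn from the policy.

\subsection{Value-based Estimation}
Let $\sigma=\sigma(s)$ now be the first time $i<n$ with $S_i=s$, or $n$ if there is none, and let $\hat V(s)\coloneqq\sum_{i=\sigma}^{n-1}\gamma^{i-\sigma}c(S_i,A_i)$. Let $\hat V'$ be the same estimate computed from an independent trajectory. The two value-based estimation (VBE) operators of \cite{lilan} are
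\[
\hat Q(s,a)\coloneqq\frac{\mathbf 1\{\sigma<n,\,A_\sigma=a\}}{\pi(a|s)}\,W,\qquad
W\coloneqq\begin{cases}c(s,a)+\gamma\hat V'(S_{\sigma+1})&\text{(VBE-I)},\\ \hat V(s)&\text{(VBE-II)}.\end{cases}
\]

\begin{lemma}\label{lem_vbe}
Under Assumption \ref{ass}, both operators satisfy $0\le Q^\pi(s,a)-\EE\hat Q(s,a)\le2\beta_n(1)$ and $\pi(a|s)\,\EE[\hat Q(s,a)^2]\le M^2$.
\end{lemma}

\begin{proof}
The proof of Lemma \ref{lem_omc}, with target $s$ and $p=1$, gives $0\le V^\pi(s)-\EE\hat V(s)\le M\EE\gamma^{n-\sigma}\le\beta_n(1)$. Given $\sigma=i<n$, the mean of $\hat Q(s,a)$ equals the mean of $W$ given also $A_i=a$. This falls short of $Q^\pi(s,a)$ by an amount in $[0,\beta_n(1)]$ for VBE-I, and in $[0,M\gamma^{n-i}]$ for VBE-II. Given $\sigma=n$, the shortfall is in $[0,M]$. In all cases it lies in $[0,\beta_n(1)+M\gamma^{n-\sigma}]$, and averaging gives the first claim. The second follows from $0\le W\le M$ and $\PP(\sigma<n,A_\sigma=a)\le\pi(a|s)$.
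\end{proof}

\subsection{Global Convergence of SPMD with VBE}
It remains to apply the EXP3 computation \cite{exp3} at each state.

\begin{theorem}\label{thm_vbe}
Suppose Assumption \ref{ass} holds. Run SPMD with either VBE operator, the KL divergence, uniform $\pi_0$, and $\eta=\sqrt{2\log|\cA|/(k|\cA|M^2)}$. Then
\[
\frac1k\sum_{t<k}\EE\big[f(\pi_t)-f(\pi^*)\big]\le M^2\sqrt{\frac{2|\cA|\log|\cA|}{k}}+2M\beta_n(1).
\]
In particular, $\tilde{\cO}\big(|\cA|M^4(M+\tmix/\unu)/\epsilon^2\big)$ samples suffice for a uniformly chosen iterate to have expected gap at most $\epsilon$.
\end{theorem}

\begin{proof}
Here $D_t(s)=-\log\pi_t(a_s^*|s)$ and $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{-\eta\hat Q_t(s,a)}$. Using $\log y\le y-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
\[
D_{t+1}(s)-D_t(s)=\eta\hat Q_t(s,a_s^*)+\log\sum_a\pi_t(a|s)e^{-\eta\hat Q_t(s,a)}
\le-\eta\hat g_t(s)+\frac{\eta^2}{2}\sum_a\pi_t(a|s)\hat Q_t(s,a)^2 .
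\]
By Lemma \ref{lem_vbe}, the last sum has mean at most $|\cA|M^2$, and $g_t(s)\le\EE_t\hat g_t(s)+2\beta_n(1)$. Summing over $t<k$ and taking expectations in Lemma \ref{lem_bellman} gives
\[
(1-\gamma)\norm{\EE G_k}_\infty\le\max_s\sum_{t<k}\EE g_t(s)\le\frac{\log|\cA|}{\eta}+\frac{k\eta|\cA|M^2}{2}+2k\beta_n(1).
\]
Substituting $\eta$ proves the bound. For the sample count, take $k=\lceil8M^4|\cA|\log|\cA|/\epsilon^2\rceil$ and use \eqref{length} with $p=1$ and $\varepsilon=\epsilon/(4M)$.
\end{proof}

The quantity $2\beta_n(1)$ is at most the first term of the bias $\varepsilon_n$ in \cite[Theorem 4.1]{lilan}, so that theorem follows.

\section{SPMD with Truncated On-policy Monte Carlo}\label{sec_tomc}

This section proves the main theorem, and then specializes the argument to two divergences.

\subsection{TOMC and the Class of Bregman Divergences}
Given a threshold $\tau\in(0,1]$, TOMC follows $\pi_t$ for one trajectory of length $n$ and returns
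\begin{align}\label{tomc}
\hat Q_t(s,a)\coloneqq\begin{cases}\hat Q_{\mathrm{OMC}}(s,a),&\pi_t(a|s)\ge\tau,\\ M,&\pi_t(a|s)<\tau.\end{cases}
\end{align}
Thus $\hat Q_t(s,a)\in[0,M]$ and $\hat g_t(s)\in[-M,M]$ on every sample path. We allow the same divergences as \cite{lilan}.

\begin{condition}\label{cond}
The Bregman divergence has the following properties.
\begin{enumerate}
\item For some $\mu>0$, $D^\pi_{\pi'}(s)\ge\frac\mu2\norm{\pi(\cdot|s)-\pi'(\cdot|s)}_1^2$.
\item The update \eqref{update} maps interior policies to interior policies.
\item For each $\mathfrak D>0$ there is $\tau(\mathfrak D)>0$ such that, for every interior $\pi$ and every state $s$, the bound $(1-\gamma)D^{\pi^*}_\pi(s)\le\mathfrak D$ implies $\pi(a_s^*|s)\ge\tau(\mathfrak D)$.
\end{enumerate}
\end{condition}

By \eqref{split}, $g_t$ is the sum of the bias, the noise and $\hat g_t$. The next three lemmas treat these terms in turn, and the last two are textbook facts.

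\begin{lemma}\label{lem_bias}
Suppose Assumption \ref{ass} holds and $\beta_n(\tau)\le\varepsilon$. If $\pi_t(a_s^*|s)\ge\tau$, then $g_t(s)\le\EE_t\hat g_t(s)+\varepsilon$.
\end{lemma}

\begin{proof}
Let $b(a)\coloneqq Q^{\pi_t}(s,a)-\EE_t\hat Q_t(s,a)$. Truncated actions have $b(a)\le0$. All others, including $a_s^*$, have $0\le b(a)\le\varepsilon$ by Lemma \ref{lem_omc}. Hence $g_t(s)-\EE_t\hat g_t(s)=\inner{b}{\pi_t(\cdot|s)}-b(a_s^*)\le\varepsilon$.
\end{proof}

\begin{lemma}[Azuma--Hoeffding, maximal form \cite{azuma,hoeffding}]\label{lem_azuma}
Let $X_t\in[-M,M]$ be $\cF_{t+1}$-measurable, and let $N_j\coloneqq\sum_{t<j}(\EE_tX_t-X_t)$. Then $\PP(\max_{j\le k}N_j\ge x)\le e^{-x^2/(2kM^2)}$ for every $x>0$.
\end{lemma}

\begin{proof}
Hoeffding's lemma, applied conditionally $k$ times, gives $\EE e^{\lambda N_k}\le e^{k\lambda^2M^2/2}$. Apply Doob's maximal inequality to the submartingale $e^{\lambda N_j}$ with $\lambda=x/(kM^2)$.
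\end{proof}

\begin{lemma}[Mirror descent step, cf.\ \cite{njls}]\label{lem_step}
Under Condition \ref{cond}, we have $\hat g_t(s)\le\big(D_t(s)-D_{t+1}(s)\big)/\eta+\eta M^2/(2\mu)$.
\end{lemma}

\begin{proof}
Write $x,x^+,x^*$ for $\pi_t(\cdot|s),\pi_{t+1}(\cdot|s),\pi^*(\cdot|s)$. The optimality condition\footnote{If $w$ is not differentiable, $\nabla w(x^+)$ denotes, as usual, the subgradient supplied by this condition.} of \eqref{update} and the definition of the divergence give
\[
\eta\inner{\hat Q_t(s,\cdot)}{x^+-x^*}\le\inner{\nabla w(x^+)-\nabla w(x)}{x^*-x^+}=D_t(s)-D_{t+1}(s)-D^{\pi_{t+1}}_{\pi_t}(s).
\]
Add to this the bound $\eta\inner{\hat Q_t(s,\cdot)}{x-x^+}\le\eta M\norm{x-x^+}_1\le\eta^2M^2/(2\mu)+D^{\pi_{t+1}}_{\pi_t}(s)$, which uses Part 1 of Condition \ref{cond}, and divide by $\eta$.
\end{proof}

\subsection{SPMD with Single-trajectory TOMC}
We first prove convergence with the parameters left free.

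\begin{theorem}\label{thm_main}
Suppose Assumption \ref{ass} and Condition \ref{cond} hold. Fix $k\ge1$, $\delta\in(0,1)$, $\eta,\varepsilon>0$ and $\bar D\ge\max_sD_0(s)$, and set
\begin{align}\label{def_R}
R\coloneqq\frac{\bar D}{\eta}+\frac{k\eta M^2}{2\mu}+k\varepsilon+M\sqrt{2kL},\qquad L\coloneqq\log\frac{|\cS|}{\delta}.
\end{align}
Run SPMD with TOMC, where $\tau\le\tau(\mathfrak D)$ for some $\mathfrak D\ge\eta R$, and $\beta_n(\tau)\le\varepsilon$. Then with probability at least $1-\delta$, for all $0\le j\le k$,
\begin{align}\label{claim}
\norm{G_j}_\infty\le MR\qquad\text{and}\qquad\min_s\pi_j(a_s^*|s)\ge\tau .
\end{align}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem_azuma} to $X_t=\hat g_t(s)$ and take a union bound over the states. With probability at least $1-\delta$,
\begin{align}\label{event}
\sum_{t<j}\big(\EE_t\hat g_t(s)-\hat g_t(s)\big)\le M\sqrt{2kL}\qquad\text{for all }j\le k,\ s\in\cS.
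\end{align}
Fix an outcome satisfying \eqref{event}. The rest of the proof is deterministic.

Let $0\le j\le k$, and suppose \eqref{claim} holds at all indices $t<j$, which is vacuous for $j=0$. For every $s$,
\[
\sum_{t<j}g_t(s)\overset{(a)}{\le}\sum_{t<j}\EE_t\hat g_t(s)+k\varepsilon
\overset{(b)}{\le}\sum_{t<j}\hat g_t(s)+k\varepsilon+M\sqrt{2kL}
\overset{(c)}{\le}R-\frac{D_j(s)}{\eta},
\]
where $(a)$ is Lemma \ref{lem_bias} with the induction hypothesis, $(b)$ is \eqref{event}, and $(c)$ is Lemma \ref{lem_step} summed over $t<j$. By Lemma \ref{lem_bellman},
\begin{align}\label{key}
G_j(s)+\frac{D_j(s)}{\eta}\le R+\gamma\norm{G_j}_\infty,\qquad s\in\cS.
\end{align}
Both terms on the left are nonnegative. Dropping the second and maximizing over $s$ gives $\norm{G_j}_\infty\le MR$. Dropping the first then gives $D_j(s)/\eta\le R+\gamma MR=MR$, so $(1-\gamma)D_j(s)\le\eta R\le\mathfrak D$. Part 3 of Condition \ref{cond} yields $\pi_j(a_s^*|s)\ge\tau$, which proves \eqref{claim} at index $j$.
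\end{proof}

The main theorem of Li and Lan is one choice of these parameters.

\begin{theorem}[{\cite[Theorem 5.2]{lilan}}]\label{thm_ll}
Suppose Assumption \ref{ass} and Condition \ref{cond} hold. Fix $k\ge1$ and $\delta\in(0,1)$. Let $Z\coloneqq4M\sqrt{\log(|\cS|k/\delta)}$, take any $\cD_Z\ge(2+Z)\max_sD_0(s)$, and set
\[
\bar D=\frac{\cD_Z}{2+Z},\quad
\zeta^*=\min\Big\{\frac{\sqrt{2\mu\bar D}}{M},\bar D\Big\},\quad
\eta=\frac{\zeta^*}{\sqrt k},\quad
\varepsilon=\frac{Z}{2\sqrt k},\quad
\tau=\min\Big\{\tau(\cD_Z),\frac1{|\cA|}\Big\}.
\]
Run SPMD with single-trajectory TOMC and any $n$ with $\beta_n(\tau)\le\varepsilon$. Then with probability at least $1-\delta$, for all $\vartheta$,
\begin{align}\label{gap}
f(\hat\pi_k)-f(\pi^*)\le\frac{1}{(1-\gamma)\sqrt k}\Big(\frac{\cD_Z}{(2+Z)\zeta^*}+\frac{\zeta^*M^2}{2\mu}+Z\Big).
\end{align}
In particular, the gap is at most $\epsilon$ once $k\ge3K/\epsilon^2$, and the number of samples needed is
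\[
\tilde{\cO}\Big(\Big(\frac1{1-\gamma}+\frac{\tmix}{\unu\tau}\Big)\frac{K}{\epsilon^2}\Big),\qquad\text{where}\quad
K\coloneqq\frac{1}{(1-\gamma)^2}\Big(Z^2+\frac{M^4(\zeta^*)^2}{4\mu^2}+\frac{\cD_Z^2}{(2+Z)^2(\zeta^*)^2}\Big).
\]
\end{theorem}

\begin{proof}
Each of the last two terms of $R$ in \eqref{def_R} is at most $Z\sqrt k/2$. Therefore
\[
R\le\sqrt k\Big(\frac{\bar D}{\zeta^*}+\frac{\zeta^*M^2}{2\mu}+Z\Big),\qquad
\eta R\le\bar D+\frac{(\zeta^*M)^2}{2\mu}+\zeta^*Z\le(2+Z)\bar D=\cD_Z .
\]
Theorem \ref{thm_main} applies with $\mathfrak D=\cD_Z$, and \eqref{best} gives \eqref{gap}. The right side of \eqref{gap} is at most $\sqrt{3K/k}$, and the number $kn$ of samples is bounded using \eqref{length} with $p=\tau$.
\end{proof}

The bias bound of \cite[Lemma 3.1]{lilan} at stationary mass $\unu\tau$ is at least $\beta_n(\tau)$, and involves the larger mixing time $\lceil\log_\rho(\unu\tau/(2C))\rceil$. Hence the trajectory length prescribed in \cite{lilan} meets our requirement on $n$.

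\begin{remark}[Multiple trajectories]\label{rem_multi}
Suppose $\hat Q_{\mathrm{OMC}}$ in \eqref{tomc} is averaged over $m$ trajectories that are independent given $\cF_t$. Lemmas \ref{lem_bias} and \ref{lem_step} are unchanged. Applying Lemma \ref{lem_azuma} to the $km$ single-trajectory terms divides the right side of \eqref{event} by $\sqrt m$, so Theorem \ref{thm_main} holds with $L/m$ in place of $L$.

The parameters of \cite[Theorem 5.1]{lilan} are $\cD=2\bar D$, $\eta=\frac1{2M}\sqrt{\cD\mu/k}$, $\varepsilon=\frac M2\sqrt{\cD/(\mu k)}$ and $\tau=\min\{\tau(\cD),1/|\cA|\}$. For any $m\ge32\mu L/\cD$ they give $\eta R\le\cD(\frac12+\frac18+\frac14+\frac18)=\cD$, and hence $f(\hat\pi_k)-f(\pi^*)\le2M^2\sqrt{\cD/(\mu k)}$ with probability at least $1-\delta$. This implies that theorem, which has the constant $3$ and takes $m$ larger by a factor of order at least $k|\cA|^2$.
\end{remark}

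We finish with the KL divergence and the Tsallis divergence of index $1/2$, generated by $w(x)=-\sum_a\sqrt{x_a}$. Theorem \ref{thm_main} allows a tuning in which $\tau$ does not depend on $k$.

\begin{proposition}[SPMD with KL and Tsallis Divergences]\label{prop_div}
Suppose Assumption \ref{ass} holds and $\pi_0$ is uniform. Condition \ref{cond} and the bound $\bar D\ge\max_sD_0(s)$ hold with
\begin{align*}
\text{KL:}&\quad\mu=1,\quad\bar D=\log|\cA|,\quad\tau(\mathfrak D)=e^{-M\mathfrak D};\\
\text{Tsallis:}&\quad\mu=1/4,\quad\bar D=\sqrt{|\cA|},\quad\tau(\mathfrak D)=(1+2M\mathfrak D)^{-2}.
\end{align*}
In either case, take $\eta=\sqrt{2\mu\bar D/k}/M$, the threshold $\tau=\tau(\mathfrak D)$ with $\mathfrak D=3\bar D+2\sqrt{\mu\bar DL}$, and $n$ with $\beta_n(\tau)\le\bar D/(\eta k)$. Then with probability at least $1-\delta$,
\[
f(\hat\pi_k)-f(\pi^*)\le\frac{M^2}{\sqrt k}\Big(3\sqrt{\bar D/(2\mu)}+\sqrt{2L}\Big).
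\]
For the Tsallis divergence, a gap of $\epsilon$ is reached with $\tilde{\cO}\big(\tmix|\cA|^{3/2}M^6/(\unu\epsilon^2)\big)$ samples.
\end{proposition}

\begin{proof}
In both cases $h^\top\nabla^2w(x)h\ge\mu\sum_ah_a^2/x_a\ge\mu\norm{h}_1^2$ at interior points of the simplex, by the Cauchy--Schwarz inequality. This gives Part 1 of Condition \ref{cond}. Part 2 holds because, at a boundary point, the derivative of $w$ toward an interior point is $-\infty$. The divergence $D^{\pi^*}_\pi(s)$ equals, respectively,
\[
-\log\pi(a_s^*|s)\qquad\text{and}\qquad\frac{1}{2\sqrt{\pi(a_s^*|s)}}+\frac12\sum_a\sqrt{\pi(a|s)}-1 .
\]
Together with $\sum_a\sqrt{\pi(a|s)}\ge1$, these formulas give Part 3 and the values of $\bar D$.

With $\varepsilon=\bar D/(\eta k)$, \eqref{def_R} gives $\eta R=\mathfrak D$, and the bound on the gap follows from Theorem \ref{thm_main} and \eqref{best}. In the Tsallis case $1/\tau=\tilde{\cO}(M^2|\cA|)$, and $k=\tilde{\cO}(M^4\sqrt{|\cA|}/\epsilon^2)$ iterations suffice. The sample count follows from \eqref{length}.
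\end{proof}

For the KL divergence, \cite{lilan} takes $1/\tau=|\cA|^{(2+Z)M}$. As $Z$ is of order $\sqrt{\log k}$, this grows faster than any power of $\log k$. In Proposition \ref{prop_div} the threshold is independent of $k$, so the dependence on the accuracy is $\cO(\epsilon^{-2}\log(1/\epsilon))$. The dependence on the horizon remains exponential for KL and polynomial for Tsallis, as in \cite{lilan}.

\section{Concluding Remarks}\label{sec_conclusion}

This manuscript derives the inherent exploration of SPMD from one classical concentration event and one deterministic inequality. The proof of Theorem \ref{thm_main} uses only two properties of the evaluation operator: its values lie in $[0,M]$, and it satisfies Lemma \ref{lem_bias} at policies that give every $a_s^*$ probability at least $\tau$. It therefore applies to any operator with these properties.

Like the theorems of \cite{lilan}, our bounds concern the average or the best iterate, and the choice of $n$ requires the mixing parameters. Ju and Lan \cite{julan} address both limitations and also treat linear function approximation. It would be interesting to see whether the separation \eqref{split} shortens those arguments as well.

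\end{document}
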